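# Hankel-DMD of an Infinite Comb: Rank Truncation, Incommensurate Sampling, and the Attainable Accuracy of Floquet Exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** The snapshots of a linear time-periodic system are a sum of exponentials, with one comb of sidebands for each Floquet multiplier. Quinlan proved that Hankel dynamic mode decomposition (Hankel-DMD) returns the combs exactly when the period is a whole number of samples and the rank equals the number of teeth. We treat almost every sampling interval and infinite combs, for which every rank is a truncation. The modes may grow or decay. We assume a diagonalizable monodromy matrix and harmonics that decay at least geometrically and satisfy an explicit regularity condition; for one sensor, two-sided bounds on their size suffice. For long records, and for any window, number of columns, and rank that leave a small margin, explicit equations determine how the rank is shared among the multipliers. All but a vanishing fraction of the teeth so selected are returned, with their modes. Up to a subexponential factor, the error is at most the ratio of the first omitted harmonic to the harmonic sought. The result is deterministic and tolerates data errors somewhat below the last retained singular value. For exact data we also determine the best exponential rate that any method can achieve, including its constant, and attain it by a recursion started from correctly identified eigenvalues.

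## 1. Introduction

The stability of a periodically modulated flow or structure is governed by its Floquet multipliers, and an experimenter must infer them from a record of snapshots. Dynamic mode decomposition (DMD) [15] and its delay-embedded form, Hankel-DMD [1], are natural tools, since they need no model. They look for a finite sum of exponentials, however, whereas a periodic system produces a lattice of them, in which each Floquet exponent recurs at every harmonic [11].

Quinlan [13] determined what Hankel-DMD makes of this lattice when the period is a whole number $p$ of sampling intervals. The lattice then folds onto finitely many points, a comb of $p$-th roots for each multiplier. Suppose that the multipliers are distinct, that $r$ teeth are present, and that the window and the number of column pairs are at least $r$. Theorem A.7 of [13] says that Hankel-DMD of rank $r$ then returns these teeth and their modes exactly. The argument extends to other sampling intervals if the harmonics are finite in number. For a rank below the number of teeth, [13] gives numerical evidence but no bound.

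That case is the usual one. A sampling rate fixed in advance is seldom commensurate with the period, and even the Mathieu equation has infinitely many harmonics. The teeth are then dense on circles, so none is separated from those that are discarded. Moreover, the weak harmonics of a growing mode can outweigh the strong harmonics of a decaying one.

We extend the theorem to this setting without changing the algorithm. The hypotheses are stated in section 2.2, and the results are asymptotic in the length of the record.

1. *Sharing of the rank* (section 3.2). A small system of equations gives the number of teeth retained for each multiplier.
2. *Accuracy of eigenvalues and modes* (section 3.3). For regular harmonics and almost every sampling interval, the truncated decomposition returns all but a vanishing fraction of these teeth, with an explicit exponential error bound. The data matrix may be rectangular, and the period need not be known.
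3. *The limit of accuracy* (section 4). For exact data we find the exponential rate beyond which the record does not determine the Floquet exponents. A recursion attains it from sufficiently accurate starting values. For harmonics of size $e^{-\gamma|j|}$ and $m$ sensors, Hankel-DMD achieves the limiting rate that belongs to $\gamma m/(m+1)$.

Appendix A contains the formal statements and their proofs.

## 2. Periodic systems sampled at an arbitrary interval

### 2.1. The infinite comb

Let $\dot x=\mathbf A(t)x$ and $\nu(t)=\mathbf C(t)x(t)\in\mathbb C^m$, where both matrices have period $T=2\pi/\omega$ and the monodromy matrix is diagonalizable. Merging the modes that share a multiplier gives
$$\nu(t)=\sum_{l=1}^n e^{\rho_lt}\sum_{j\in\mathbb Z}c_{l,j}e^{\mathrm ij\omega t},$$
with distinct multipliers $e^{\rho_lT}$. The record consists of the $N$ snapshots
$$\nu_k=\nu(k\Delta t)=\sum_\sigma c_\sigma\beta_\sigma^k,\qquad \beta_{l,j}=e^{(\rho_l+\mathrm ij\omega)\Delta t},\qquad k=0,\dots,N-1 .$$
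Following [13], we call $\sigma=(l,j)$, or $\beta_\sigma$, a *tooth* of comb $l$. The comb lies on the circle of radius $e^{s_l}$, where $s_l=\Delta t\operatorname{Re}\rho_l$. We order the combs so that $s_1\ge\dots\ge s_n$, write $s_\sigma=s_l$, and put $v_d(\beta)=(1,\beta,\dots,\beta^{d-1})^\top$.

### 2.2. Hypotheses

Fix $0<\theta<1$ and an envelope $w(x)=e^{-\phi(x)}$, where $\phi\in C^1[0,\infty)$, $\phi(0)=0$, and $0<\gamma\le\phi'(x)\le C\log(2+x)$. Write $w_\sigma=w(|j|)$.

**(H1) Decay.** $\|c_\sigma\|\le w_\sigma e^{C(1+|j|)^\theta}$.

**(H2) Nonresonance.** For each $\epsilon>0$ there is $c>0$ such that distinct teeth satisfy $|\beta_{l,j}-\beta_{l',j'}|\ge c(1+|j-j'|)^{-1-\epsilon}$.

A *box* is a set of teeth that meets each comb in an interval of indices, possibly empty. Consider a box of $mq$ teeth whose intervals have lengths divisible by $m$. Let $\mathbf G$ be the square matrix with columns $v_q(\beta_\sigma)\otimes c_\sigma$. Let $\mathbf G^0$ be the same matrix with $c_\sigma$ replaced by $w_\sigma e_{j\bmod m}$, where the $e_i$ are the coordinate vectors.

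**(H3) Regularity.** After a change of finitely many harmonics if necessary, $|\det\mathbf G|\ge e^{-CM^{1+\theta}}|\det\mathbf G^0|$ for every $M\ge1$ and every such box in $|j|\le M$.

Coefficients that are analytic in a strip give (H1) with $\phi(x)=\gamma x$, and (H2) holds for almost every $\Delta t$. For one sensor, (H3) follows from the matching lower bound $|c_\sigma|\ge w_\sigma e^{-C|j|^\theta}$ for large $|j|$. For several sensors it also asks that they see the harmonics differently, and it holds after almost every small complex perturbation of the harmonics (Proposition A.10).

## 3. Hankel-DMD of an infinite comb

### 3.1. The computation

The block-Hankel matrix $\mathbf V$ has $K=N-d+1$ columns, each a stack of $d$ consecutive snapshots. Let $\mathbf X$ and $\mathbf Y$ be its first and last $K-1$ columns, and let $\mathbf U\boldsymbol\Sigma\mathbf W^{\mathsf H}$ be a singular value decomposition of $\mathbf X$ truncated to rank $r$. Hankel-DMD returns the eigenvalues of $\mathbf U^{\mathsf H}\mathbf Y\mathbf W\boldsymbol\Sigma^{-1}$, and its modes are $\mathbf U$ times the eigenvectors. The exact mode of a tooth is $g_\sigma=v_d(\beta_\sigma)\otimes c_\sigma$.

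### 3.2. How the rank is shared

Let $s_+=\max(s,0)$. Let $\kappa(s,s')=\min(|s|,|s'|)$ if $ss'>0$, and $\kappa(s,s')=0$ otherwise. For unknowns $J_1,\dots,J_n\ge0$ put
$$\Psi(s)=Ns_+-2\Big(1+\frac1m\Big)\sum_iJ_i\,\kappa(s,s_i).$$
The *shares* $J_l$ and the *level* $F$ are the unique solution of
$$2\sum_lJ_l=r,\qquad \Psi(s_l)-\phi(J_l)\le F,\quad\text{with equality if }J_l>0. \tag{3.1}$$
The quantity $e^{\Psi(s_l)}w(J_l)$ measures what the next tooth of comb $l$ would add to the data matrix, once the part explained by the retained teeth is removed. Equation (3.1) says that truncation stops at the same level on every comb that it reaches.

### 3.3. What Hankel-DMD returns

The main result is Theorem A.9.

> *Assume (H1)–(H3). There is $\vartheta<1$ such that the following holds for all large $N$. Let $N^\vartheta\le r\le\min(K-1,\,md-N^\vartheta)$, and allow an arbitrary error of norm at most $e^{F-N^\vartheta}$ in each snapshot. For all but $N^\vartheta$ of the teeth with $|j|<J_l$, Hankel-DMD of rank $r$ has an eigenvalue $\hat\beta$ with*
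> $$|\hat\beta-\beta_{l,j}|\le e^{N^\vartheta}\,\frac{w(J_l)}{w(|j|)} ,$$
> *and its mode equals $g_{l,j}$ with the same relative error.*

*Every growth rate with a substantial share is recovered.* If $J_l\ge\delta N$ for a fixed $\delta>0$, some tooth of comb $l$ with $|j|\le N^\vartheta$ is not exceptional. Its modulus gives $\operatorname{Re}\rho_l$ with error $w(J_l)e^{o(N)}$.

*Exceptional teeth.* A fixed tooth of such a comb with $c_\sigma\neq0$ is approximated even when it is exceptional, with error at most $\exp(-N^{1-\vartheta})$.

*Rank and window.* The rank of $\mathbf X$ is not assumed. The theorem proves that its $r$-th singular value is at least $e^{F-N^\vartheta}$ and that the next is at most $e^{F+N^\vartheta}$. Apart from the margin, the window condition is the counting condition $md\ge r$.

*The largest ranks.* Take $r=K-1=\lfloor mN/(m+1)-N^\vartheta\rfloor$. Up to $o(N)$, the shares then solve
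$$\phi(J_l)=\phi(J_{l+1})+2\Big(1+\frac1m\Big)(s_l-s_{l+1})\sum_{i>l}J_i,\qquad 2\sum_lJ_l=\frac{mN}{m+1}. \tag{3.2}$$
Here each $J_l$ is an increasing function of $J_n$, with $J_n\le J_l\le CJ_n$. Every comb therefore has a share proportional to $N$, however fast it decays.

## 4. The limit of accuracy, and relation to other methods

### 4.1. What the record determines

Let $J_l^*=J_l^*(N)$ solve (3.2) with $m=\infty$:
$$\phi(J_l^*)=\phi(J_{l+1}^*)+2(s_l-s_{l+1})\sum_{i>l}J_i^*,\qquad 2\sum_lJ_l^*=N. \tag{4.1}$$

> *Under (H1) and (H2), $N$ exact snapshots do not determine $\rho_l$ more accurately than $w(J_l^*)e^{-o(N)}$, even if the period is known (Theorem A.11).*

For $\phi(x)=\gamma x$ we have $w(J_l^*)=e^{-E_l(\gamma)N}$, where
$$E_l=E_{l+1}+\frac2\gamma(s_l-s_{l+1})\sum_{i>l}E_i,\qquad\sum_lE_l=\frac\gamma2 .$$
Comparison with (3.2) shows that Hankel-DMD at the largest ranks achieves the rate $E_l\big(\frac m{m+1}\gamma\big)$. This tends to the limiting rate as $m$ grows.

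### 4.2. Collapsing the comb

In [13] a stride of one period merges the teeth of each multiplier. No such stride exists here, but the teeth are still determined by $n+1$ *anchors*, namely $(1,0),\dots,(n,0)$ and $(1,1)$. Given estimates of these, set $\hat\beta_{l,j}=\hat\beta_{l,0}(\hat\beta_{1,1}/\hat\beta_{1,0})^j$.

*Step $M$* of the recursion uses the first $M$ snapshots. Let $t=\lceil\sqrt M\rceil$, and take the boxes $S_1=\{|j|\le J_l^*(M)-2t\}$ and $S_2=\{|j|\le t\}$. For each anchor $\sigma$ form
$$G_\sigma(z)=\prod_{\tau\in S_1\setminus\sigma}(z-\hat\beta_\tau)\prod_{\tau\in S_2\setminus\sigma}(z-\hat\beta_\tau)=\sum_kG_{\sigma,k}z^k,$$
which has degree at most $M-2$. Put $y_i=\sum_kG_{\sigma,k}\nu_{k+i}$ for $i=0,1$. Then replace all anchors simultaneously by their new values $y_0^{\mathsf H}y_1/y_0^{\mathsf H}y_0$.

> *Assume (H1), (H2), exact data, and nonzero harmonics at the anchors. From sufficiently accurate starting values, the recursion returns the anchors of comb $l$ with error $w(J_l^*)e^{o(N)}$ (Theorem A.12).*

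Thus the rate in section 4.1 is sharp. Under (H3), Hankel-DMD at the largest ranks supplies starting values of the required accuracy. The user must say which eigenvalues are the anchors. The recursion also needs the $J_l^*(M)$, which are fixed by the envelope and the growth rates; we treat them as given.

### 4.3. Other methods

*Delay embedding.* Arbabi and Mezić [1] prove convergence of Hankel-DMD for ergodic systems in the limit of infinite data. The method is closely related to the matrix pencil method [12].

*Exponential fitting with a tail.* Ding et al. [4] bound the effect of discarded terms on ESPRIT, for positive amplitudes on the unit circle and retained nodes separated from all others. Katz, Batenkov, and Giordano [8] obtain first-order condition numbers for Prony's method applied to real decaying exponentials with a structured tail.

*Quasi-periodic signals.* Ruth and Bindel [14] use filters that vanish at the leading harmonics. They prove decay of a least-squares residual and recover frequencies numerically. The filters of section 4.2 are of this kind. Tong and Li [16] prove convergence of exponential type for a weighted form of Laskar's frequency analysis. These signals neither grow nor decay.

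*Rational approximation and Krylov methods.* Gammel and Nuttall [5] studied Padé approximants to series with dense poles and rapidly decreasing residues. The use of an equilibrium problem to predict which eigenvalues a Krylov method finds is due to Kuijlaars [9], and exceptional Ritz values occur in that theory too [2]. Equation (3.1) is in the same spirit.

We know of no earlier error bound for the truncated decomposition of dense combs on several circles, and of no earlier determination of the rates (4.1).

## 5. Examples

### 5.1. Neutral modes and a saddle

If all multipliers lie on the unit circle, then $J_l=r/(2n)$. For $\phi(x)=\gamma x$ and $r$ proportional to $N$, the growth rates are found with error $e^{-\gamma r/(2n)+o(N)}$.

Now let $m=1$, $\phi(x)=\gamma x$, and $s_1=-s_2=\delta>0$. Equation (3.1) gives
$$J_2=\Big(\frac r4-\frac{\delta N}{2(\gamma+4\delta)}\Big)_+ .$$
For $r\le2\delta N/(\gamma+4\delta)$, all but $o(N)$ eigenvalues belong to the growing mode. For $r$ near $N/2$, the decaying mode is found at the rate $\gamma^2/(8\gamma+32\delta)$. The limiting rate for that mode is $\gamma^2/(4\gamma+8\delta)$.

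### 5.2. The Mathieu equation

Let $\ddot y+(p_0+p_1\cos t)y=0$ with $p_1\ne0$. Suppose that the two multipliers are distinct and excited, and that only $y$ is measured. The harmonics of each mode satisfy
$$\big((\rho+\mathrm ij)^2+p_0\big)c_j+\tfrac12p_1(c_{j-1}+c_{j+1})=0 .$$
Two consecutive harmonics cannot both vanish. If $|c_j|\ge|c_{j-1}|$ for some large $j$, the recurrence forces geometric growth from there on, which is impossible. Hence $0<|c_j|<|c_{j-1}|$ for all large $j$, and the recurrence gives $c_j/c_{j-1}=p_1(2j^2)^{-1}(1+O(1/j))$. Negative $j$ are treated in the same way.

Thus (H1) and (H3) hold with $\phi'(x)=\max(1,\log(2x^2/|p_1|))$, for which $\phi(x)\sim2x\log x$. For $r$ proportional to $N$, (3.1) gives $J_l\sim r/4$. At almost every sampling interval, in both the stable and the unstable regions, Hankel-DMD therefore finds both growth rates with error at most $\exp(-(\frac12+o(1))\,r\log N)$. The limiting error is $\exp(-(\frac12+o(1))N\log N)$.

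## 6. Recommendations for use

1. *Keep the last retained singular value well above the errors in the data* (section 3.3).
2. *Raise the rank with the record length if a mode grows.* Otherwise the decaying modes may receive no share (section 5.1).
3. *For accurate data, make the data matrix slightly taller than square* and use all sensors (section 4.1).
4. *Compare several teeth of each comb*, since the theorem leaves a small fraction of the eigenvalues unconstrained.

## 7. Conclusions

The comb description of Hankel-DMD survives incommensurate sampling, infinitely many harmonics, and truncation. For regular harmonics, exactness is replaced by an exponential error bound whose rate follows from (3.1). For exact data, (4.1) gives the best possible rate.

The results have limits. They exclude Jordan blocks and resonant sampling; the commensurate case at full rank remains that of [13]. They do not cover noise above the truncation level, and we have not estimated how long the record must be. We have not proved that the bound for Hankel-DMD itself is attained, and we give no rule for identifying the exceptional eigenvalues.

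## Appendix A. Formal statements and proofs

Put $L=K-1$ and let $N$ be large. Constants may depend on the signal, on $\Delta t$, and on the envelope, but not on $d$, $K$, or $r$. A quantity is *negligible* if it is $O(N^{1-\delta})$ for some $\delta>0$. The symbol $\mathfrak o$ denotes a positive negligible quantity that may grow from line to line. Put
$$h=\lceil N^{(1+\theta)/2}\rceil,\qquad b=h\log N .$$
We write $s=\log|z|$. Estimates in $z$ are uniform on any fixed annulus about the origin.

Let $\mathcal T$ be the set of teeth with $|j|\le N$. By (H2) they are $N^{-1-\epsilon}$-separated for every $\epsilon>0$. Let $S=\{(l,j):|j|<J_l\}$, so that $|S|=r+O(1)$. By (H1),
$$\sum_{|j|\ge x}\|c_{l,j}\|\le w(x)e^{O(N^\theta)}\qquad(0\le x\le N). \tag{A.1}$$
For a finite set $A$ of teeth let $P_A(z)=\prod_{\tau\in A}(z-\beta_\tau)$ and $u_A(s)=\sum_{\tau\in A}\max(s,s_\tau)$. Define $u(s)=2\sum_lJ_l\max(s,s_l)$ and
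$$a(s)=u(s)-u(0)+(L-r)s_+,\qquad\tilde a(s)=\frac{u(s)-u(0)}m+\Big(d-\frac rm\Big)s_+ .$$
The identity $\max(s,s')-s'_+=s_+-\kappa(s,s')$ gives $a+\tilde a=\Psi$ and $\tilde a(s)\le ds_+$.

We identify the space $\mathcal P_L$ of polynomials of degree at most $L$ with their coefficient vectors, with Euclidean norm $\|\cdot\|$. For exact data, $\mathbf VQ=\sum_\tau Q(\beta_\tau)g_\tau$. Likewise, a row vector of length $md$ is a *row polynomial* $R$ of degree less than $d$, and $Rg_\tau=R(\beta_\tau)c_\tau$.

With $s_*=1+\max_l|s_l|$, put
$$\|Q\|_a=\max_{|s|\le s_*}|Q(z)|e^{-a(s)},\qquad x_\sigma(Q)=Q(\beta_\sigma)e^{-a(s_\sigma)} .$$
Let $\operatorname{lead}Q$ be the coefficient of $z^{L-1}$. Parseval's identity at $s=0$ and Cauchy's estimate at $s=s_*$ give
$$\|Q\|\le\|Q\|_a,\qquad|\operatorname{lead}Q|\le Ce^{-u(0)}\|Q\|_a . \tag{A.2}$$

### A.1. Shares and products of teeth

The shares are well defined and insensitive to small changes of the parameters.

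**Lemma A.1 (shares).** *For $0<r\le N$, (3.1) has exactly one solution. If $N$ and $r$ change by at most $t$, the $J_l$ and $F$ change by $O(t\log^2N)$.*

*Proof.* The kernel $\kappa$ is positive semidefinite, being the length of the intersection of the intervals that join $0$ to $s$ and to $s'$. Hence
$$\sum_l\Big(\int_0^{J_l}\phi-N(s_l)_+J_l\Big)+\Big(1+\frac1m\Big)\sum_{l,i}\kappa(s_l,s_i)J_lJ_i$$
is strictly convex. The conditions for its minimum on the simplex are (3.1).

The slack $F+\phi(J_l)-\Psi(s_l)$ is nonnegative and vanishes where $J_l>0$. For two solutions, multiply the difference of the slacks by $\Delta J_l$ and sum over $l$. The result is at most zero, so $\gamma\|\Delta J\|^2\le Ct(|\Delta F|+\|\Delta J\|)$. Since $F=\max_l(\Psi(s_l)-\phi(J_l))$, also $|\Delta F|\le C(t+\|\Delta J\|\log N)$. The two inequalities give the claim. ∎

Consecutive teeth are spread evenly enough that a product over them depends essentially on $|z|$ alone.

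**Lemma A.2 (products).** *Let $A\subset\mathcal T$ differ in at most $t$ teeth from a disjoint union of boundedly many progressions, each in one comb and of step $1$ or $m$. For every $\epsilon>0$,*
$$\sum_{\tau\in A}\log\max(|z-\beta_\tau|,N^{-3})=u_A(s)+O(N^\epsilon+t\log N).$$
*This remains true if each tooth is moved by at most $N^{-4}$.*

*Proof.* On circle $l$, the function $\beta\mapsto\log\max(|z-\beta|,N^{-3})$ has variation $O(\log N)$ and mean $\max(s,s_l)+O(N^{-2})$. By (H2), $\Delta t/T$ and $m\Delta t/T$ are irrationals of type one. For such a rotation, $q$ consecutive points have discrepancy $O(q^{-1+\epsilon})$ [10, Ch. 2, Thm. 3.2]. Koksma's inequality [10, Ch. 2, Thm. 5.1] bounds the difference between the sample mean and the mean by variation times discrepancy. This proves the formula for progressions. Each further tooth contributes $O(\log N)$, and a displacement of $N^{-4}$ changes a term by $O(1/N)$. ∎

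The lemma bounds $|P_A|$ above everywhere. It bounds $|P_A|$ below near every tooth of $\mathcal T\setminus A$, and on the circle $s=1/N$.

### A.2. Interpolation, and a filter that opens a gap

In this subsection the data are exact, and $(d,L,r)$ are any parameters with $1\le r\le L$ and $d+L\le N$. The shares are computed for the record length $d+L$.

A polynomial is controlled by its coefficients together with its values at the retained teeth.

**Lemma A.3 (scalar interpolation).** *Let $A\subset\mathcal T$ have at most $r$ teeth and differ from $S$ in $O(t)$ teeth, where $t\ge h$.*

(a) *There are $Q_\sigma\in\mathcal P_{L-1}$, $\sigma\in A$, with $x_\tau(Q_\sigma)=\delta_{\sigma\tau}$ on $A$ and $\|Q_\sigma\|_a\le e^{O(t\log N)}$.*

(b) *Every $Q\in\mathcal P_L$ satisfies $\|Q\|_a\le e^{O(t\log N)}\big(\|Q\|+\max_{\sigma\in A}|x_\sigma(Q)|\big)$.*

*Proof.* For (a), multiply the Lagrange polynomial of $A$ at $\sigma$ by $e^{a(s_\sigma)}$, and also by $(z/\beta_\sigma)^{L-r}$ if $s_\sigma>0$. Lemma A.2 gives the bound.

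For (b), subtracting $\sum x_\sigma(Q)Q_\sigma$ reduces the claim to $Q=P_Aq$ with $\deg q\le L-r+O(t)$. On the circle $s=1/N$, Lemma A.2 gives $|q|\le\|Q\|e^{-u(0)+O(t\log N)}$. By the maximum principle, inside and outside that circle, the same bound holds elsewhere with the extra factor $e^{(L-r)s_+}$. Multiply by $|P_A|$. ∎

Regularity gives the same control for row polynomials, once a few teeth have been set aside.

**Lemma A.4 (vector interpolation).** *Let $md\ge r+C_0h$ with $C_0$ large. There is a set $A$ of exactly $r$ teeth, on combs with $J_l>0$ and with $|j|\le J_l+O(h)$, such that:*

(a) *there are row polynomials $R_\sigma$, $\sigma\in A$, of degree less than $d$, with $R_\sigma g_\tau=w_\sigma e^{\tilde a(s_\sigma)}\delta_{\sigma\tau}$ on $A$ and $\|R_\sigma(z)\|\le e^{\tilde a(s)+O(b)}$;*

(b) *if $\deg R<d$ and $Rg_\tau=0$ on $A$, then $\|R(z)\|\le\|R\|e^{\tilde a(s)+O(b)}$.*

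Such a set differs from $S$ in $O(h)$ teeth.

*Idea of the proof.* A determinant that is not too small has a large, well-conditioned submatrix. We find one by the maximal-volume principle [6].

*Proof.* Enlarge $S$, on the combs with $J_l>0$, to a box $S^+$ as in (H3). Choose its size $mq$ between $r+2h$ and $r+O(h)$. Put
$$\mathbf D=\operatorname{diag}\big(w_\tau e^{u_{S^+}(s_\tau)/m}\big),\qquad\mathbf B=\mathbf D(\mathbf G^0)^{-1}\mathbf G\mathbf D^{-1}.$$
Row $\tau=(l,j)$ of $\mathbf D(\mathbf G^0)^{-1}$ is the row polynomial $e^{u_{S^+}(s_\tau)/m}\ell_\tau(z)e_{j\bmod m}^\top$. Here $\ell_\tau$ is the Lagrange polynomial for those teeth of $S^+$ whose index is congruent to $j$ modulo $m$. By Lemma A.2 this row polynomial is at most $e^{u_{S^+}(s)/m+O(N^\theta)}$. Hence, by (H1), the entries of $\mathbf B$ are at most $e^{O(N^\theta)}$.

Let $\Delta_i$ be the largest modulus of a minor of $\mathbf B$ of order $i$. By (H3), $\Delta_{mq}\ge e^{-O(N^{1+\theta})}$. By Hadamard's inequality, $\Delta_{mq-h}\le e^{O(N^{1+\theta})}$. So $\Delta_{i-1}/\Delta_i\le e^{O(h)}$ for some $i>mq-h$. By Cramer's rule, a submatrix that attains $\Delta_i$ has an inverse with entries at most $e^{O(h)}$. Let $A$ consist of $r$ of its columns, avoiding the harmonics changed in (H3).

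Combine the rows above with the entries of this inverse and rescale. This gives row polynomials of degree less than $q$ with
$$\tilde R_\sigma(\beta_\tau)c_\tau=w_\sigma\delta_{\sigma\tau}\ \text{ on }A,\qquad\|\tilde R_\sigma(z)\|\le e^{(u(s)-u(s_\sigma))/m+O(b)} .$$
Multiplying by $e^{\tilde a(s_\sigma)}$, and also by $(z/\beta_\sigma)^{d-q}$ if $s_\sigma>0$, proves (a).

For (b), let $A_0$ be the teeth of $S^+$ with $m\mid j$, and put
$$\Theta(z)=P_{A_0}(z)\mathbf I-\sum_{\sigma\in A}w_\sigma^{-1}P_{A_0}(\beta_\sigma)\,c_\sigma\tilde R_\sigma(z).$$
This matrix polynomial is monic of degree $q$ and bounded by $e^{u(s)/m+O(b)}$. It satisfies $\Theta(\beta_\tau)c_\tau=0$ on $A$. Hence $\det\Theta=P_Ap$, with $p$ monic of degree $O(h)$.

For $\tau\in A$, the columns of $\operatorname{adj}\Theta(\beta_\tau)$ are multiples of $c_\tau$. Therefore $R\operatorname{adj}\Theta=P_AR_1$, with $\deg R_1\le d-r/m+O(h)$. On the circle $s=1/N$ we have $\|R_1(z)\|\le\|R\|e^{-u(0)/m+O(b)}$. The maximum principle and the identity $pR=R_1\Theta$ now give (b) for $pR$.

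Finally, about any point there is a circle of radius at most $1/N$ that stays $N^{-3}$ away from the zeros of $p$. On it $|p|\ge e^{-O(b)}$, and the maximum principle gives (b) for $R$. ∎

The data have no gap between retained and discarded teeth, but a short filter creates one.

**Lemma A.5 (gap filter).** *In the setting of Lemma A.4, let $Q_\sigma$ be given by Lemma A.3 for $A$. There is a polynomial $H$, whose degree $D=O(b)$ does not depend on $(d,L,r)$, whose zeros are teeth, and with $H(0)=1$, such that $\check{\mathbf V}Q=\sum_\tau H(\beta_\tau)Q(\beta_\tau)g_\tau$ has the following properties.*

(a) *For $Q\in\mathcal P_L$ and $\sigma\in A$,*
$$\|Q\|_a+e^{-F}w_\sigma e^{\tilde a(s_\sigma)}|Q(\beta_\sigma)|\le e^{O(b)}\big(\|Q\|+e^{-F}\|\check{\mathbf V}Q\|\big).$$

(b) *On the span of the $Q_\sigma$, $\|\check{\mathbf V}Q\|\ge e^{F-O(b)}\|Q\|$.*

(c) *There is a linear map $Q^0\mapsto Q$ on the elements of $\mathcal P_L$ that vanish on $A$, with $Q-Q^0\in\mathcal P_{L-1}$, $\|Q-Q^0\|\le\frac12\|Q^0\|$, and $\|\check{\mathbf V}Q\|\le e^F\|Q^0\|$.*

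*Idea of the proof.* Placing zeros on an inner comb makes the filter large on the outer combs. We compensate by placing many more zeros there.

*Proof.* Let $M$ be a large constant and $t_i=M^{n+1-i}b$. Let $H$ be the product of $1-z/\beta_\tau$ over the teeth $(i,j)\notin A$ with $|j|\le J_i+t_i$. Its degree is $2\sum t_i+O(1)$, and we add $O(1)$ further teeth to fix the degree. In this proof the constants in $O(b)$ do not depend on $M$.

By Lemma A.2, $\log|H|\le2\sum_it_i(s-s_i)_++O(b)$, and $|H|\ge e^{-O(b)}$ on $A$. On circle $i$ the upper bound is $O(t_i/M)$. For large $M$, (A.1) and (3.1) therefore give
$$\sum_{\tau\notin A}\|c_\tau\|\,|H(\beta_\tau)|\,e^{\Psi(s_\tau)}\le e^{F}\varepsilon,\qquad\varepsilon=e^{-\gamma Mb/2}. \tag{A.3}$$
Consequently
$$\big|R_\sigma\check{\mathbf V}Q-\lambda_\sigma x_\sigma(Q)\big|\le\varepsilon e^{F+O(b)}\|Q\|_a,\qquad\lambda_\sigma=H(\beta_\sigma)w_\sigma e^{\Psi(s_\sigma)}, \tag{A.4}$$
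and $|\lambda_\sigma|\ge e^{F-O(b)}$ by (3.1). Since $\|R_\sigma\|\le e^{O(b)}$,
$$|x_\sigma(Q)|\le e^{O(b)}\big(e^{-F}\|\check{\mathbf V}Q\|+\varepsilon\|Q\|_a\big).$$
Insert this in Lemma A.3(b). For large $M$ the last term is absorbed, which bounds $\|Q\|_a$. Equation (A.4) then gives the rest of (a). On the span of the $Q_\sigma$ we have $\|Q\|_a\le e^{O(b)}\max|x_\sigma(Q)|$, and the same absorption proves (b).

For (c), let $\mathcal A$ be the space of rows that annihilate all $g_\tau$, $\tau\in A$. Replace each $R_\sigma$ by its component orthogonal to $\mathcal A$. By Lemma A.4(b), (A.4) still holds, and the new rows span $\mathcal A^\perp$.

Seek $Q=Q^0+\sum\xi_\sigma Q_\sigma$ with $R_\sigma\check{\mathbf V}Q=0$ for all $\sigma$. By (A.4), these equations read $\xi=\mathcal E(Q)$, where $\mathcal E$ is linear and $\|\mathcal E(Q)\|_\infty\le\varepsilon e^{O(b)}\|Q\|_a$. For large $M$ this is a contraction in $\xi$. Since $\|Q^0\|_a\le e^{O(b)}\|Q^0\|$, its solution satisfies $\|Q-Q^0\|_a\le\varepsilon e^{O(b)}\|Q^0\|$.

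Finally, $\|\check{\mathbf V}Q\|$ is the maximum of $|R\check{\mathbf V}Q|$ over unit rows $R\in\mathcal A$. By Lemma A.4(b) and (A.3), it is at most $\varepsilon e^{F+O(b)}\|Q^0\|$. ∎

### A.3. The data matrix and the characteristic polynomial

We return to $d+L=N$. The next result collects what is needed about the unfiltered data matrix. We write $\mathrm{sv}_i$ for the $i$-th singular value, taken to be zero beyond the size of the matrix.

**Proposition A.6 (the data matrix).** *Let $C_1b\le r\le L$ and $md\ge r+C_1b$, with $C_1$ large. There is a negligible $B$ such that the following hold, even if each snapshot has an error of norm at most $e^{F-2B}$.*

(a) *For $Q\in\mathcal P_L$,*
$$\|Q\|_a+e^{-F}\sum_\tau\|c_\tau\|e^{\tilde a(s_\tau)}|Q(\beta_\tau)|\le e^B\big(\|Q\|+e^{-F}\|\mathbf VQ\|\big).$$

(b) $\mathrm{sv}_r(\mathbf X)\ge e^{F-B}$ *and* $\mathrm{sv}_{r+1}(\mathbf X)\le e^{F+B}$.

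(c) *Some monic $P_1$ of degree $L$ satisfies $\|P_1\|+e^{-F}\|\mathbf VP_1\|\le e^{u(0)+B}$.*

(d) $\|c_\sigma\|\ge e^{-B}w_\sigma$ *for all but $B$ teeth of $S$.*

*Proof.* First let the data be exact. We apply Lemma A.5 to two sets of parameters. By Lemma A.1, their shares, levels, and functions $a,\tilde a$ differ negligibly from the present ones.

*The parameters $(d-D,L,r)$.* Each block of $\check{\mathbf V}Q$ is a combination of blocks of $\mathbf VQ$ with the coefficients of $H$. Hence $\|\check{\mathbf V}Q\|\le e^{\mathfrak o}\|\mathbf VQ\|$. Lemma A.5(b), on a space of dimension $r$, gives the first half of (b). Lemma A.4(a), evaluated at $\beta_\sigma$, gives (d).

Lemma A.5(a) bounds $\|Q\|_a$ and the terms of the sum in (a) with $\tau\in A$. The terms outside the box $S^+$ total at most $e^{\mathfrak o}\|Q\|_a$, by (A.1) and (3.1).

It remains to treat $S^+\setminus A$. For any $\sigma\in\mathcal T$, let $A_1=A_0\cup(S^+\setminus A)\cup\{\sigma\}$, with $A_0$ as in the proof of Lemma A.4. Multiply the Lagrange polynomial of $A_1$ at $\sigma$ by $e^{\tilde a(s_\sigma)}$, and also by $(z/\beta_\sigma)^{d-|A_1|}$ if $s_\sigma>0$. The resulting scalar polynomial satisfies
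$$\deg Z_\sigma<d,\qquad Z_\sigma(\beta_\sigma)=e^{\tilde a(s_\sigma)},\qquad|Z_\sigma(z)|\le e^{\tilde a(s)+\mathfrak o}. \tag{A.5}$$
Combining the blocks of $\mathbf VQ$ with its coefficients gives
$$\Big\|\sum_\tau Z_\sigma(\beta_\tau)Q(\beta_\tau)c_\tau\Big\|\le e^{\mathfrak o}\|\mathbf VQ\|.$$
For $\sigma\in S^+\setminus A$, every other nonzero term of this sum has already been bounded. This completes (a).

*The parameters $(d,L-D,r-D)$.* Now $\check{\mathbf V}Q=\mathbf V(HQ)$. Comparison on the circle $s=1/N$ shows that $e^{-\mathfrak o}\|Q\|\le\|HQ\|\le e^{\mathfrak o}\|Q\|$.

Apply Lemma A.5(c) to $Q^0=P_Aq$ with $\deg q<L-r$. The polynomials $HQ$ form a subspace of $\mathcal P_{L-1}$ of dimension $L-r$, on which $\mathbf X$ has norm at most $e^{F+\mathfrak o}$. This is the second half of (b). For $q=z^{L-r}$, the polynomial $HQ$ has degree $L$ and a leading coefficient of modulus $e^{O(D)}$. Dividing by that coefficient gives (c), since $\|P_A\|\le e^{u(0)+\mathfrak o}$.

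Errors of the stated size change $\mathbf V$ by at most $Ne^{F-2B}$ in norm. After $B$ is enlarged, all the assertions persist. ∎

Fix a box $\hat S$ of exactly $r$ teeth, on the combs with $J_l>0$ and with end points $\pm J_l+O(1)$. For $\sigma=(l,j)\in\hat S$, define the *depth* $J_l-|j|$ and put $\epsilon_\sigma=w(J_l)/\|c_\sigma\|$. By Proposition A.6(d), all but negligibly many of these teeth satisfy
$$\epsilon_\sigma\le e^{\mathfrak o}\,w(J_l)/w_\sigma\le e^{\mathfrak o-\gamma\,\mathrm{depth}(\sigma)} . \tag{A.6}$$
The next result says that the characteristic polynomial $\chi$ of the DMD matrix nearly vanishes at the strong teeth.

**Proposition A.7 (characteristic polynomial).** *Under the hypotheses of Proposition A.6,*
$$|\chi(\beta_\sigma)|\le\min(1,\epsilon_\sigma)\,e^{u(s_\sigma)+\mathfrak o}\qquad(\sigma\in\hat S).$$

*Idea of the proof.* The DMD matrix is similar to a contraction plus a matrix of rank one. With the values at the strong teeth as coordinates, it is also nearly diagonal in almost all of its rows.

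*Proof.* Let $\mathcal W\subset\mathcal P_{L-1}$ be the range of $\mathbf W$, let $\Pi$ be the orthogonal projector onto it, and let $\Pi^\perp=\mathbf I-\Pi$. Put $\mathbf X_r^\dagger=\mathbf W\boldsymbol\Sigma^{-1}\mathbf U^{\mathsf H}$. The DMD matrix is similar to the operator $\mathbf T=\mathbf X_r^\dagger\mathbf Y$ on $\mathcal W$, and an eigenvector $Q$ of $\mathbf T$ corresponds to the mode $\mathbf XQ$.

Let $\mathbf ZQ=zQ-(\operatorname{lead}Q)z^L$, so that $\|\mathbf Z\|\le1$. Put $y=\mathbf X_r^\dagger\mathbf Vz^L$ and $P_0=z^L-y$. Since $\mathbf YQ=\mathbf V(zQ)$,
$$\mathbf TQ=\Pi\mathbf ZQ+(\operatorname{lead}Q)y,\qquad zQ-\mathbf TQ=\Pi^\perp\mathbf ZQ+(\operatorname{lead}Q)P_0 . \tag{A.7}$$
Write $P_1=z^L+p_1$. Then $y=\mathbf X_r^\dagger\mathbf VP_1-\Pi p_1$ and $\mathbf VP_0=(\mathbf I-\mathbf U\mathbf U^{\mathsf H})(\mathbf VP_1-\mathbf Xp_1)$. Proposition A.6(b),(c) give
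$$\|P_0\|+e^{-F}\|\mathbf VP_0\|\le e^{u(0)+O(B)} . \tag{A.8}$$
Proposition A.6(a),(b) then give, for $\sigma\in\hat S$ and $Q\in\mathcal P_{L-1}$,
$$|x_\sigma(P_0)|\le\epsilon_\sigma e^{u(0)+O(B)},\qquad|x_\sigma(\Pi^\perp Q)|\le\epsilon_\sigma e^{O(B)}\|Q\| . \tag{A.9}$$

*Coordinates.* Let $S^-=\{\sigma\in\hat S:\epsilon_\sigma\le e^{-C_2B}\}$, with $C_2$ large. By (A.6), $r-|S^-|$ is negligible. Put $\xi(Q)=(x_\sigma(Q))_{\sigma\in S^-}$.

Take the $Q_\sigma$ of Lemma A.3 for $\hat S$. We may assume that $B$ is large enough that $\|\sum\xi_\sigma Q_\sigma\|\le e^B\|\xi\|$. By (A.9), the map $\xi\mapsto\xi(\Pi\sum\xi_\sigma Q_\sigma)$ is within $\frac12$ of the identity. Every $\xi$ is therefore attained by an element of $\mathcal W$ of norm at most $2e^B\|\xi\|$.

Let $\xi'(Q)$ be $e^{-B}$ times the orthonormal coordinates of the projection of $Q$ onto $\mathcal W\cap\ker\xi$. Then $(\xi,\xi')$ are coordinates on $\mathcal W$, and
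$$\|Q\|\le3e^B\|(\xi,\xi')\|,\qquad\|Q\|_a\le e^{\mathfrak o}\|(\xi,\xi')\| . \tag{A.10}$$
The second bound is Lemma A.3(b) for $S^-$.

*Rows.* Use the second identity of (A.7) for the coordinates $\xi$, and the first for $\xi'$. This writes $\lambda\mathbf I-\mathbf T$ as a matrix $\mathbf M(\lambda)$ plus a matrix of rank at most one, which contains the terms with $\operatorname{lead}Q$. By (A.2) and (A.8)–(A.10):

- row $\sigma\in S^-$ of $\mathbf M(\lambda)$ has norm at most $|\lambda-\beta_\sigma|+\epsilon_\sigma e^{O(B)}\le|\lambda-\beta_\sigma|+N^{-4}$;
- each of the negligibly many other rows of $\mathbf M(\lambda)$ has norm at most $|\lambda|+3$;
- every row of the rank-one matrix has norm at most $e^{\mathfrak o}$, and row $\sigma$ has norm at most $\epsilon_\sigma e^{\mathfrak o}$.

By linearity in the rows, a minor of $\lambda\mathbf I-\mathbf T$ is a sum of at most $r+1$ determinants, each with at most one row from the rank-one matrix. Hadamard's inequality and Lemma A.2 bound the determinant and every cofactor by
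$$e^{u(\log|\lambda|)+\mathfrak o},\quad\text{times }\ |\lambda-\beta_\sigma|+\epsilon_\sigma\ \text{ for any one row }\sigma\in S^-\text{ that it contains.} \tag{A.11}$$
Take $\lambda=\beta_\sigma$. For $\sigma\notin S^-$, use $\epsilon_\sigma>e^{-C_2B}$. ∎

### A.4. From small values to nearby zeros

A small value of $\chi$ need not come from one very close zero, because several zeros could share it. The next lemma shows that this is rare. It is a quantitative relative of the uniqueness theory for series of simple fractions with geometrically decreasing residues [3].

**Lemma A.8 (simple fractions).** *Let $B\ge b$ be negligible, $\Lambda=\sqrt{NB}$, and $f(z)=1+\sum_{\tau\in\hat S}\eta_\tau/(z-\beta_\tau)$. Suppose that $|\eta_\tau|\le e^B$ for all $\tau$, and that $|\eta_\tau|\le e^{B-\gamma\,\mathrm{depth}(\tau)}$ outside a set $E$ of at most $B/\log N$ teeth. Then all but negligibly many $\sigma\in\hat S$ satisfy $|\eta_\sigma|\le e^{-4\Lambda}$ and*
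$$|f_\sigma(z)|\ge e^{-2\Lambda}\quad\text{for }|z-\beta_\sigma|\le N^{-3},\qquad f_\sigma(z)=f(z)-\frac{\eta_\sigma}{z-\beta_\sigma}.$$

*Idea of the proof.* Up to a tiny error, $f$ is a rational function of low degree. We carry the information $f(\infty)=1$ inward to each circle, and then count the teeth at which this function can be small.

*Proof.* Let $I$ consist of $E$ and the teeth of depth at most $5\Lambda/\gamma$. Then $|I|=O(\Lambda)$, and $|\eta_\tau|\le e^{-4\Lambda}$ outside $I$. Keep only the constant and the terms in $I$, and write the result as $f_I=p/P_I$. By Lemma A.2, for a suitable $C$,
$$v(z)=CB+u_I(s)-\log|p(z)|\ge0 .$$
Fix $l$, and choose $\delta>0$ such that no $s_i$ lies in $(s_l,s_l+2\delta]$. Let $\Gamma$ be the circle $s=s_l+\delta$.

*A point on $\Gamma$.* Let $I_0\subset I$ consist of $E$ and, on each comb $i$, the teeth of depth at most $t_i=M^iB$, where $M$ is a large constant. Put $H(z)=\prod_{\tau\in I_0}(1-\beta_\tau/z)$. By Lemma A.2, $\log|H|\le\sum_{\tau\in I_0}(s_\tau-s)_++O(B)$, which is at most $C't_i/M$ on circle $i$, with $C'$ independent of $M$. The residue theorem outside $\Gamma$ gives
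$$\frac1{2\pi\mathrm i}\oint_\Gamma f_IH\,\frac{dz}z=1-\sum_{\tau\in I\setminus I_0,\ s_\tau>s_l}\frac{\eta_\tau H(\beta_\tau)}{\beta_\tau}.$$
On comb $i$ the terms have $|\eta_\tau|\le e^{B-\gamma t_i}$, so for large $M$ the sum is at most $\frac12$ in modulus. Since $|H|\le e^{O(B)}$ on $\Gamma$, some $z_0\in\Gamma$ has $|f_I(z_0)|\ge e^{-O(B)}$. By Lemma A.2, $v(z_0)=O(B)$.

*The mean on circle $l$.* The function $v$ is nonnegative and superharmonic in the annulus $s_l<s<s_l+2\delta$. The harmonic measure of $z_0$ dominates a constant multiple of arc length on the inner boundary. Hence the integral of $v$ over circle $l$ is $O(B)$.

*The count.* Let $\varrho=N^{-1-\epsilon}$. The discs of radius $2\varrho$ about the teeth of $\hat S$ are disjoint. Discard the teeth of $I$, and the at most $|I|$ teeth whose disc contains a zero of $p$.

In each remaining disc on comb $l$, the function $CB+1+u_I(s_l)-\log|p|$ is positive and harmonic, and it equals $v+1$ on circle $l$. If it exceeds $\Lambda$ somewhere within $\varrho$ of the tooth, Harnack's inequality makes it exceed $\Lambda/9$ on an arc of length $\varrho$. This can happen for only $O(B/(\Lambda\varrho))=O(\Lambda N^\epsilon)$ teeth, a negligible number for small $\epsilon$.

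Near each of the other teeth, $|f_I|\ge e^{-\Lambda-O(B)}$ and $|f_\sigma-f_I|\le N^{O(1)}e^{-4\Lambda}$. Since $B=o(\Lambda)$, the claim follows. ∎

We can now state and prove the main theorem.

**Theorem A.9 (Hankel-DMD of an infinite comb).** *Assume (H1)–(H3). There is $\vartheta<1$ such that the following holds for all large $N$. Let $d+K-1=N$ and $N^\vartheta\le r\le\min(K-1,\,md-N^\vartheta)$. Let $J_l$ and $F$ solve (3.1), and let each snapshot have an error of norm at most $e^{F-N^\vartheta}$. Then*
$$\mathrm{sv}_r(\mathbf X)\ge e^{F-N^\vartheta},\qquad\mathrm{sv}_{r+1}(\mathbf X)\le e^{F+N^\vartheta},$$
*and Hankel-DMD of rank $r$ has the following properties.*

(a) *For all but at most $N^\vartheta$ of the teeth $\sigma=(l,j)$ with $|j|<J_l$, exactly one eigenvalue $\hat\beta$ lies within $N^{-3}$ of $\beta_\sigma$, and $|\hat\beta-\beta_\sigma|\le e^{N^\vartheta}w(J_l)/w_\sigma$.*

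(b) *For the same teeth, the mode $\hat g$ can be normalized so that $\|\hat g-g_\sigma\|\le e^{N^\vartheta}\|g_\sigma\|\,w(J_l)/w_\sigma$.*

(c) *Fix a tooth $\sigma$ with $c_\sigma\ne0$, and fix $\delta>0$. If $J_l\ge\delta N$ and $N$ is large enough in terms of $\sigma$ and $\delta$, some eigenvalue lies within $\exp(-N^{1-\vartheta})$ of $\beta_\sigma$.*

*Proof.* We choose $\vartheta$ last, so that $N^\vartheta$ dominates every negligible quantity that occurs. The bounds on the singular values are Proposition A.6(b).

(a) Since $\chi$ is monic of degree $r$,
$$\frac{\chi(z)}{P_{\hat S}(z)}=1+\sum_{\tau\in\hat S}\frac{\eta_\tau}{z-\beta_\tau},\qquad\eta_\tau=\frac{\chi(\beta_\tau)}{P_{\hat S}'(\beta_\tau)} .$$
Proposition A.7 and Lemma A.2 give $|\eta_\tau|\le e^{\mathfrak o}\min(1,\epsilon_\tau)$. By (A.6), Lemma A.8 applies with a suitably enlarged $B$. Call $\sigma$ *good* if it satisfies (A.6) and the conclusion of that lemma. Write
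$$\chi=P_{\hat S\setminus\sigma}\cdot\big(\eta_\sigma+(z-\beta_\sigma)f_\sigma\big).$$
For a good tooth, Rouché's theorem gives exactly one zero $\hat\beta$ in the disc of radius $N^{-3}$. It satisfies $|\hat\beta-\beta_\sigma|=|\eta_\sigma/f_\sigma(\hat\beta)|\le e^{\mathfrak o}\epsilon_\sigma$, which proves (a). The minimum principle for $\chi/(z-\hat\beta)$ on the same disc gives
$$|\chi'(\hat\beta)|\ge e^{u(s_l)-\mathfrak o}. \tag{A.12}$$

(b) By (A.6), after discarding negligibly many more teeth, we may assume that $\sigma\in S^-$ and that $1/\epsilon_\sigma$ exceeds all the factors $e^{\mathfrak o}$ below.

The number $\chi'(\hat\beta)$ is the sum of the diagonal cofactors of $\hat\beta\mathbf I-\mathbf T$, and all but one of them contain row $\sigma$. By (A.11) and (A.12), the remaining one has modulus at least $e^{u(s_l)-\mathfrak o}$. Column $\sigma$ of the adjugate is therefore an eigenvector $Q$. Normalize it by $Q(\beta_\sigma)=1$. Then (A.10) and (A.11) give $\|Q\|_a\le e^{\mathfrak o-a(s_l)}$.

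Put $P=(z-\hat\beta)Q=zQ-\mathbf TQ$ and
$$\zeta=e^{F-a(s_l)}=\epsilon_\sigma\|c_\sigma\|e^{\tilde a(s_l)}.$$
By (A.2), (A.7), (A.8), and Proposition A.6(b), $\|\mathbf VP\|+e^F\|P\|\le e^{\mathfrak o}\zeta$.

The blocks of the mode $\hat g=\mathbf XQ$ satisfy $\hat g_{i+1}-\hat\beta\hat g_i=(\mathbf VP)_i$. Solve this recurrence forward if $|\hat\beta|\le1$ and backward otherwise. For some vector $\hat c$,
$$\|\hat g-v_d(\hat\beta)\otimes\hat c\|\le e^{\mathfrak o}\zeta .$$
Combine the blocks with the coefficients of the polynomial $Z_\sigma$ of (A.5). The data errors contribute at most $e^{\mathfrak o}\zeta$, so
$$\big\|Z_\sigma(\hat\beta)\hat c-Z_\sigma(\beta_\sigma)c_\sigma\big\|\le e^{\mathfrak o}\Big(\zeta+\sum_{\tau\ne\sigma}\|c_\tau\|e^{\tilde a(s_\tau)}|Q(\beta_\tau)|\Big)\le e^{\mathfrak o}\zeta .$$
In the last step, for $\tau\in\mathcal T$ we used $|Q(\beta_\tau)|\le N^3|P(\beta_\tau)|$ and Proposition A.6(a). For the other teeth we used (A.1) and the bound on $\|Q\|_a$.

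By Cauchy's estimate, $|Z_\sigma(\hat\beta)/Z_\sigma(\beta_\sigma)-1|\le e^{\mathfrak o}\epsilon_\sigma$. Hence $\|\hat c-c_\sigma\|\le e^{\mathfrak o}\epsilon_\sigma\|c_\sigma\|$. Also $\|v_d(\hat\beta)-v_d(\beta_\sigma)\|\le e^{\mathfrak o}\epsilon_\sigma\|v_d(\beta_\sigma)\|$, and $\zeta\le C\epsilon_\sigma\|g_\sigma\|$ because $\tilde a(s)\le ds_+$. These bounds and (A.6) prove (b).

(c) Here $\epsilon_\sigma=O(e^{-\gamma\delta N})$. If $\sigma$ is good, the bound in the proof of (a) suffices. Otherwise write $\chi=\chi_0\prod_{\tau\text{ good}}(z-\hat\beta_\tau)$, where $\chi_0$ is monic of negligible degree. By separation and Lemma A.2, the product has modulus at least $e^{u(s_l)-\mathfrak o}$ at $\beta_\sigma$. Proposition A.7 then gives $|\chi_0(\beta_\sigma)|\le e^{-\gamma\delta N/2}$. So $\chi_0$ has a zero within $\exp(-\gamma\delta N/(2\deg\chi_0))$ of $\beta_\sigma$. ∎

### A.5. The hypotheses are typical

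Nonresonance and regularity hold almost everywhere, the latter in the manner of prevalence [7].

**Proposition A.10.** (a) *Hypothesis (H2) holds for almost every $\Delta t>0$.*

(b) *Assume (H1) and (H2), and let $0<\delta\le1$. If the $\xi_\sigma$ are independent and uniform on the unit polydisc of $\mathbb C^m$, the harmonics $c_\sigma+\delta w_\sigma\xi_\sigma$ satisfy (H1) and, almost surely, (H3).*

*Proof.* (a) Only combs on the same circle matter. For distinct teeth with $q=j-j'$, the number $x_q=\operatorname{Im}(\rho_l-\rho_{l'})+q\omega$ is nonzero. In a bounded interval, the set of $\Delta t$ with $|e^{\mathrm ix_q\Delta t}-1|<|q|^{-1-\epsilon}$ has measure $O(|q|^{-1-\epsilon})$. Apply the Borel–Cantelli lemma for a sequence $\epsilon\to0$.

(b) For a box of $q$ teeth, $\det\mathbf G$ is affine in each of the $q$ variables $\xi_{\sigma,\,j\bmod m}$. The coefficient of their product is $\delta^q\det\mathbf G^0$. A uniform point $\xi$ of the unit disc satisfies $\mathbb E|\alpha+\xi|^{-1}\le2$ for every $\alpha$. Integrating one variable at a time gives $\mathbb E|\det\mathbf G^0/\det\mathbf G|\le(2/\delta)^q$. There are $O(M^{2n})$ boxes in $|j|\le M$, each with $q=O(M)$. Markov's inequality and the Borel–Cantelli lemma give (H3). ∎

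### A.6. The limit of accuracy

Put $u^*(s)=2\sum_lJ_l^*\max(s,s_l)$. Equation (4.1) says that $F^*=u^*(s_l)-\phi(J_l^*)$ is independent of $l$. As with (3.2), each $J_l^*$ is at least a fixed multiple of $N$ and increases with $N$.

A small displacement of the exponents can be hidden by an imperceptible change of the harmonics.

**Theorem A.11 (lower bound).** *Assume (H1) and (H2), let $0<\epsilon<1$, and let $N$ be large. Let $\rho_1',\dots,\rho_n'$ be any numbers with $|\rho_l'-\rho_l|\le w(J_l^*)e^{-N^\epsilon}$. There are harmonics with $\|c_\sigma'-c_\sigma\|\le e^{-N^\epsilon/2}w_\sigma$ such that the signal with period $T$, exponents $\rho_l'$, and harmonics $c_\sigma'$ has the same first $N$ snapshots.*

The new signal is the output of $\dot x=\operatorname{diag}(\rho_l')x$ through a periodic measurement matrix, so it belongs to the model of section 2.1.

*Proof.* Let $\beta_\tau'$ be the displaced teeth. Take a box $S^*$ of $N$ teeth with end points $\pm J_l^*+O(1)$, and let $\ell_\sigma$ be the Lagrange polynomials of its displaced teeth. Leave the harmonics outside $S^*$ unchanged. For $\sigma\in S^*$ put
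$$c_\sigma'=c_\sigma+\sum_\tau c_\tau\big(\ell_\sigma(\beta_\tau)-\ell_\sigma(\beta_\tau')\big).$$
Then $\sum_\tau c_\tau'\ell_\sigma(\beta_\tau')=\sum_\tau c_\tau\ell_\sigma(\beta_\tau)$. The $\ell_\sigma$ span $\mathcal P_{N-1}$, so the snapshots agree.

Let $\sigma$ lie on comb $l$. Lemma A.2 and Cauchy's estimate bound the derivative of $\ell_\sigma$, within $1/N$ of circle $i$, by $e^{u^*(s_i)-u^*(s_l)+O(N^{\epsilon/2})}$. Since $w(J_i^*)e^{u^*(s_i)}=e^{F^*}$ for every $i$,
$$\|c_\sigma'-c_\sigma\|\le w(J_l^*)e^{-N^\epsilon+O(N^{\epsilon/2})}.$$
Finally, $w(J_l^*)\le N^{O(1)}w_\sigma$. ∎

The recursion of section 4.2 reaches this limit.

**Theorem A.12 (attaining the limit).** *Assume (H1), (H2), exact data, and $c_\sigma\ne0$ at the anchors. Let $\max(\theta,\frac12)<\vartheta<1$. There is $M_0$ with the following property. If $M_0\le M_1\le N$ and the initial errors at the anchors are at most $w(M_1)$, then after the steps $M=M_1,\dots,N$ the errors on comb $l$ are at most $w(J_l^*(N))\,e^{2N^\vartheta}$.*

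For $M_1=\lceil\log N\rceil$, Theorem A.9(c) at the largest ranks provides such initial values.

*Idea of the proof.* The filter has double zeros at the strongest teeth and simple zeros at the others. Each step therefore contracts a suitably weighted error, down to the level of the omitted harmonics.

*Proof.* At step $M$ put
$$U=u_{S_1}+u_{S_2}=u^*+O(t),\qquad X_M=e^{F^*+M^\vartheta},\qquad x=\max_{\text{anchors}}|\hat\beta_\sigma-\beta_\sigma|\,e^{U(s_\s\sigma)} ,$$
where the weight is $e^{U}$ evaluated at $s_\sigma$. Initially $x\le X_{M_1}$. Passing from $M$ to $M+1$ changes $U$ by $O(1)$ and $F^*$ by $O(\log M)$. It therefore suffices to show that one step turns $x\le M^CX_M$ into $x\le X_M$.

Since $U(s_1)\ge U(s_i)$, the estimates on comb $i$ with $|j|\le M$ satisfy
$$|\hat\beta_{i,j}-\beta_{i,j}|\le CMxe^{-U(s_i)}\le e^{-cM}.$$
Lemma A.2, with $M$ in place of $N$, gives $|G_\sigma(\beta_\sigma)|\ge e^{U(s_\sigma)-O(M^{1/4})}$.

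Now split the other teeth into those in $S_2$, those in $S_1\setminus S_2$, and the rest. At these, $G_\sigma$ has two, one, and no factors $\beta_\tau-\hat\beta_\tau$, respectively. Lemma A.2 and (H1) give
$$\Delta:=\sum_{\tau\ne\sigma}\|c_\tau\|\,|G_\sigma(\beta_\tau)|\le e^{O(M^{1/4})}\Big(xe^{-cM}+xe^{-\gamma t/2}+e^{F^*+O(M^\theta+t\log M)}\Big)\le e^{-M^{1/3}}X_M .$$
In particular $\Delta=o(|G_\sigma(\beta_\sigma)|)$. Hence $\|y_0\|\ge\frac12\|c_\sigma\|\,|G_\sigma(\beta_\sigma)|$, while $\|y_1-\beta_\sigma y_0\|\le C\Delta$. The new error is at most $C\Delta/|G_\sigma(\beta_\sigma)|\le X_Me^{-U(s_\sigma)}$, as required.

At $M=N$ this bound equals $w(J_l^*)e^{N^\vartheta+O(\sqrt N)}$. ∎
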